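\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\dU}{\mathbin{\widetilde{\mathcal{U}}}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Id}{I^{\downarrow}}
\newcommand{\Iu}{I^{\uparrow}}

\title{Metric Interval Temporal Logic, One Bound at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metric Interval Temporal Logic (MITL) is decidable because a bounded amount of timing information suffices to check a formula along a timed word. We give a short proof of this for future-time MITL in the pointwise semantics, over infinite non-Zeno words.

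To handle an Until with a two-sided interval, we cut its potential witnesses into bursts and colour the bursts cyclically. Within one colour, the two bounds of the interval can be tested separately. The colouring can itself be checked with one-sided intervals, and each one-sided requirement needs only one clock. The result is an ordinary timed automaton for the formula, with no more clocks than the number of real values allowed by the obligation bounds of Bouyer, Srivathsan and Vishwanath. Standard regions then place satisfiability in EXPSPACE, and in PSPACE for unary constants and for MITL$_{0,\infty}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Metric Interval Temporal Logic adds timing to Linear Temporal Logic: each Until carries a non-singular interval, which constrains the delay until its witness. Formulas can be evaluated on signals or on timed words. \emph{This paper deals with timed words, that is, with the pointwise semantics.}

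Alur, Feder and Henzinger introduced MITL over signals and proved that its satisfiability problem is EXPSPACE-complete~\cite{AFH96}. Several constructions for timed words have followed~\cite{BEG14,BGHM17,AGGS24,HKMMP26}. Most of their effort goes into an Until whose interval has both a lower and an upper bound. Arbitrarily many instances of such a formula can be pending at once, and none need imply another.

Recently, Bouyer, Srivathsan and Vishwanath~\cite{BSV26} gave a proof based on \emph{obligations}, each carrying at most two real values. Their main result is that the models of an MITL formula are recognised by a transition system with an explicitly bounded number of obligations per subformula. From a finite quotient of this system they conclude that satisfiability is in EXPSPACE, and in PSPACE for unary constants and for MITL$_{0,\infty}$.

We reach these conclusions by a shorter argument, with a timed automaton in place of their transition system. A requirement with a one-sided interval needs only one obligation (Section~\ref{sec:rules}). A single identity reduces two-sided intervals to this case, for Until and its dual and for all types of endpoints (Section~\ref{sec:split}). For each subformula, the number of clocks stays within the number of real values allowed by the bounds of~\cite{BSV26} (Theorem~\ref{thm:main}). The three complexity bounds follow (Section~\ref{sec:symbolic}). Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:overview} discusses earlier work. The appendices contain all proofs. The only results we import are the region theorem for timed automata and Savitch's theorem.

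\section{Preliminaries}
\label{sec:prelim}

A \emph{timed word} over a finite alphabet $\Sigma$ is an infinite sequence $w=(a_1,\tau_1)(a_2,\tau_2)\cdots$ with $a_i\in\Sigma$ and real timestamps $0\le\tau_1\le\tau_2\le\cdots$. It is \emph{non-Zeno} if $\tau_i\to\infty$. When speaking of positions, ``after'' and ``between'' are always strict.

\paragraph{MITL.} Formulas are given by
\[
\varphi ::= \top\mid\bot\mid a\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid\varphi\U_I\varphi\mid\varphi\dU_I\varphi ,
\]
where $a\in\Sigma$ and $I$ is an open, closed or half-open interval with endpoints $l<u$ in $\N\cup\{\infty\}$. The formula $a$ holds at position $i$ if $a_i=a$, and the Boolean connectives have their usual meaning. A \emph{witness} for $\varphi_1\U_I\varphi_2$ at $i$ is a position $j>i$ such that $\tau_j-\tau_i\in I$, $\varphi_2$ holds at $j$, and $\varphi_1$ holds everywhere between $i$ and $j$. The Until holds at $i$ if it has a witness. The dual Until $\varphi_1\dU_I\varphi_2$ means $\neg((\neg\varphi_1)\U_I(\neg\varphi_2))$, and $\F_I\varphi$ abbreviates $\top\U_I\varphi$. A \emph{$\varphi$-position} is a position where $\varphi$ holds.

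We write $w\models\varphi$ if $\varphi$ holds at position $1$. A formula is \emph{satisfiable} if some non-Zeno word satisfies it. Negations can be pushed down to the letters at linear cost, so we take the input formula in negation normal form. Its length $|\varphi|$ includes the constants and the alphabet.

An interval is \emph{one-sided} if it contains $0$ or is unbounded, and \emph{two-sided} otherwise. A bounded one-sided interval is downward closed in $[0,\infty)$, and an unbounded one is upward closed. For a bounded interval $I$ we put
\[
\kappa(I)=\Big\lceil\frac{u}{u-l}\Big\rceil=1+\Big\lceil\frac{l}{u-l}\Big\rceil .
\]
MITL$_{0,\infty}$ is the fragment in which every interval has $l=0$ or $u=\infty$.

\paragraph{Timed automata.} A timed automaton~\cite{AD94} has finitely many locations, one of them initial, and finitely many clocks, which start at $0$ and grow with time. A transition reads a letter, compares clocks with natural numbers, and resets some clocks to $0$. Acceptance is given by finitely many sets of transitions. An infinite run is accepting if it uses each set infinitely often.

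\section{Earlier constructions and outline of the proof}
\label{sec:overview}

\paragraph{Rewriting over signals~\cite{HRS98,FMNP19}.} Over signals, two-sided intervals can be removed by nesting one-sided operators. The rewriting evaluates subformulas at instants where no event need occur, so it does not carry over to timed words~\cite{AGGS24}. There, MITL is strictly more expressive than MITL$_{0,\infty}$ (see~\cite{Ho19}).

\paragraph{Grouping and predicting~\cite{BEG14,BGHM17,AGGS24}.} The constructions behind MightyL start from an alternating timed automaton and gather its clock copies into boundedly many intervals. Akshay, Gastin, Govind and Srivathsan instead predict selected witnesses with the future clocks of generalized timed automata, and develop a liveness algorithm for that model.

\paragraph{Reduced obligations~\cite{BSV26}.} Here an obligation has an age and, for bounded intervals, a waiting time. Reduction rules delete, redirect or merge obligations. The proof establishes the correctness of an unreduced graph, transfers accepting runs in both directions between this graph and the reduced one, and bounds the reduced nodes. It then extends region equivalence to waiting times and to the reduction rules.

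\paragraph{Counting long gaps~\cite{Ho19,KMMP23,HKMMP26}.} One-sided intervals do suffice over timed words if the logic is enriched. Ho uses automata modalities~\cite{Ho19}, and Krishna, Madnani, Majumdar and Pandya use freeze quantifiers~\cite{KMMP23}. The work closest to ours is MightyPPL~\cite{HKMMP26}. Like~\cite{KMMP23}, it rests on the fact that only a few long gaps between potential witnesses fit in a bounded stretch of time. It counts these gaps from the current position with Pnueli modalities, and distributes the resulting obligations in a fixed order among identical component automata.

\paragraph{The present proof.} We take the observation about long gaps from this last line of work. We count the gaps from the start of the word, modulo $\kappa(I)$, and record the count in fresh propositions. Modular labels of this kind have been used before to eliminate counting modalities~\cite{KMP16}. With the labels in place, a two-sided Until is a Boolean combination of plain one-sided Untils. Moreover, the count never has to be verified: each direction of the identity uses just one timing property of the labels, and that property is again one-sided. This statement, Lemma~\ref{lem:split}, is our contribution. It concerns a single fixed word, and it replaces the merging of obligations, the comparison of runs, and the use of timers or extra modalities.

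The other ingredients are known. Naming subformulas by propositions is the compositional method of~\cite{BGHM17,FMNP19}. That one-sided intervals need only a constant number of clocks goes back to~\cite{AFH96}; see also~\cite{BGHM17}. We prove both in the form we need.

\section{Rules and obligations}
\label{sec:rules}

We first remove the nesting of temporal operators. A \emph{labelling} of a timed word gives a truth value to each of finitely many fresh propositions at each position. A \emph{condition} is a Boolean combination of letters and propositions.

\begin{definition}[Rules]
A \emph{positive rule} has the form $\pi\Rightarrow\alpha\U_I\beta$, and a \emph{negative rule} has the form $\pi\Rightarrow\neg(\alpha\U_I\beta)$, where $\pi,\alpha,\beta$ are conditions. A labelled word \emph{obeys} the rule if the right-hand side holds at every $\pi$-position. A rule is called one-sided or two-sided according to its interval.
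\end{definition}

Fix a formula $\varphi$. Take a proposition $p_\psi$ for each Until or dual Until subformula $\psi$. For a subformula $\chi$, let $\overline\chi$ be the condition obtained by replacing each outermost temporal subformula $\psi$ of $\chi$ by $p_\psi$. The \emph{rules of $\varphi$} are
\begin{align*}
p_\psi&\Rightarrow\overline{\psi_1}\U_I\overline{\psi_2} &&\text{for }\psi=\psi_1\U_I\psi_2,\\
p_\psi&\Rightarrow\neg\big((\neg\overline{\psi_1})\U_I(\neg\overline{\psi_2})\big) &&\text{for }\psi=\psi_1\dU_I\psi_2 .
\end{align*}

\begin{lemma}\label{lem:names}
A timed word satisfies $\varphi$ iff it has a labelling that obeys the rules of $\varphi$ and makes $\overline\varphi$ true at position $1$.
\end{lemma}

Every $\pi$-position creates an obligation for its rule. If the rule is one-sided, then of two pending obligations one implies the other. For example, of two requests for $\F_{[0,5]}\beta$, the older one has the earlier deadline. So it is enough to remember one position.

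\begin{definition}[Monitor]\label{def:monitor}
The \emph{monitor} of a one-sided rule is a deterministic timed automaton over labelled words, with one clock $x$ and two locations, \emph{idle} and \emph{busy}. It starts idle. When busy it \emph{holds} a position, and $x$ is the time elapsed since that position. Its transition at position $k$ has two phases.
\begin{description}
\item[Check.] If the monitor is busy, there is a \emph{success} if $\beta$ is true at $k$ and $x\in I$. There is a \emph{failure} if it is busy, there is no success, and $\alpha$ is false at $k$. For a positive rule, a success \emph{releases} the held position, making the monitor idle, and a failure blocks the run. For a negative rule, a failure releases and a success blocks.
\item[Store.] If $\pi$ is true at $k$ and the monitor is now idle, it becomes busy and holds $k$, resetting $x$. If $\pi$ is true at $k$ and the monitor is still busy, it acts as follows.
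\begin{center}
\begin{tabular}{l|ll}
 & $I$ bounded & $I$ unbounded\\\hline
positive rule & keep the old position & hold $k$ instead\\
negative rule & hold $k$ instead & keep the old position
\end{tabular}
\end{center}
\end{description}
There is one acceptance set. For a negative rule it contains every transition. For a positive rule it contains the transitions where the monitor is idle after the check and, if $I$ is unbounded, also those where $\beta$ is true.
\end{definition}

\begin{lemma}\label{lem:monitor}
The monitor of a one-sided rule accepts a non-Zeno labelled word iff the word obeys the rule.
\end{lemma}

\section{Removing two-sided intervals}
\label{sec:split}

Fix conditions $\alpha,\beta$ and a two-sided interval $I$ with endpoints $l<u$. Write $d=u-l$ and $\kappa=\kappa(I)$, so that $\kappa d\ge u$. We use three one-sided intervals:
\[
\Id=[0,l]\cup I,\qquad \Iu=I\cup[u,\infty),\qquad D=\{t\ge0\mid l+t\in\Id\}.
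\]
Thus $I=\Id\cap\Iu$. We have $D=[0,d]$ if $u\in I$, and $D=[0,d)$ otherwise.

\paragraph{Bursts.} List the $\beta$-positions of a word in order, and cut the list wherever the delay between two neighbours is not in $D$. We call the pieces \emph{bursts}. The steps inside a burst are too short to jump over a window $\tau_i+I$. So if one member of a burst is not too late for the window, and one is not too early, then some member lies in the window.

To refer to a burst, we colour the bursts cyclically with $1,\dots,\kappa$. Bursts of the same colour are far apart, so only the next burst of each colour can provide a witness. For each colour $r$ we take two propositions: $b_r$ is meant to mark the members of the bursts of colour $r$, and $e_r$ their last members. The two tests are
\[
A_r=\F_{\Id}\,b_r \qquad\text{and}\qquad B_r=(\alpha\wedge\neg e_r)\U_{\Iu}b_r ,
\]
and the identity is
\begin{equation}\label{eq:split}
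\alpha\U_I\beta\quad\longleftrightarrow\quad\bigvee_{r=1}^{\kappa}\,(A_r\wedge B_r).
\end{equation}

\begin{example}
Let $\alpha=\top$ and $I=[2,3]$, so $D=[0,1]$ and $\kappa=3$. Suppose that $\beta$ occurs at the times
\[
\underbrace{0.5,\ 1.2}_{\text{colour }1}\qquad
\underbrace{2.4,\ 3.1,\ 3.9}_{\text{colour }2}\qquad
\underbrace{5.2}_{\text{colour }3}\qquad
\underbrace{6.5,\ \dots}_{\text{colour }1}
\]
At a position with timestamp $0.6$, the event at $2.4$ witnesses $A_2$ and the event at $3.9$ witnesses $B_2$. Neither lies in the window $[2.6,3.6]$, but the burst has to cross the window, and it does so at $3.1$. The formula $B_1$ is false at this position, because the mark $e_1$ at time $1.2$ hides the later bursts of colour $1$.
\end{example}

\paragraph{What the labels must satisfy.} The identity depends only on the following properties, each required at every position and for every $r$:
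\begin{align*}
\beta&\leftrightarrow b_1\vee\dots\vee b_\kappa, \tag{Cover}\\
b_r\wedge\neg e_r&\Rightarrow\F_D\,b_r, \tag{Near}\\
e_r&\Rightarrow\neg A_r . \tag{Far}
\end{align*}

\begin{lemma}[Splitting]\label{lem:split}\leavevmode
\begin{enumerate}
\item Every labelling can be extended to fresh $b_r,e_r$ so that (Cover), (Near) and (Far) hold.
\item Under (Cover) and (Near), the right side of \eqref{eq:split} implies the left side at every position.
\item Under (Cover) and (Far), the left side of \eqref{eq:split} implies the right side at every position.
\end{enumerate}
\end{lemma}

\paragraph{Replacing a rule.} A positive rule needs (Near), and a negative rule needs (Far). Both are one-sided rules already. It remains to name the tests by further propositions $f_r,g_r$.

\begin{definition}[Replacement]
The \emph{replacement} of a two-sided rule consists of the conditions below, required at every position, and the one-sided rules below, for $r=1,\dots,\kappa$.
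\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{l|l|l}
\text{original rule} & \pi\Rightarrow\alpha\U_I\beta & \pi\Rightarrow\neg(\alpha\U_I\beta)\\\hline
\text{conditions} & \text{(Cover)} & \text{(Cover)}\\
 & \pi\to\bigvee_r(f_r\wedge g_r) & \pi\to\bigwedge_r(f_r\vee g_r)\\\hline
\text{rules} & f_r\Rightarrow A_r & f_r\vee e_r\Rightarrow\neg A_r\\
 & g_r\Rightarrow B_r & g_r\Rightarrow\neg B_r\\
 & b_r\wedge\neg e_r\Rightarrow\F_D\,b_r &
\end{array}
\]
\end{definition}

\begin{lemma}\label{lem:replace}
A labelled word obeys a two-sided rule iff its labelling can be extended to fresh $b_r,e_r,f_r,g_r$ so that the replacement holds.
\end{lemma}

Guessing the labels and running one monitor per rule gives the main theorem.

\begin{theorem}\label{thm:main}
Let $\varphi$ be an MITL formula in negation normal form. For each temporal subformula $\psi$ with interval $I$, let
\[
n_\psi=\begin{cases}
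1&\text{if $I$ is one-sided},\\
3\kappa(I)&\text{if $I$ is two-sided and $\psi$ is an Until},\\
2\kappa(I)&\text{if $I$ is two-sided and $\psi$ is a dual Until},
\end{cases}
\]
and let $n=\sum_\psi n_\psi$. One can construct a timed automaton $\Aa_\varphi$ that accepts a non-Zeno word $w$ iff $w\models\varphi$. It has $n$ clocks, at most $2^n+1$ locations, and no constant larger than the largest constant of $\varphi$.
\end{theorem}

The table compares this with the bounds of~\cite{BSV26}, where an obligation carries two real values if its interval is bounded and one otherwise.
\begin{center}
\begin{tabular}{l|cc|c}
subformula & obligations in~\cite{BSV26} & real values in~\cite{BSV26} & clocks here\\\hline
bounded Until & $2\kappa$ & $4\kappa$ & $\le3\kappa$\\
unbounded Until & $2$ & $2$ & $1$\\
bounded dual Until & $\kappa$ & $2\kappa$ & $\le2\kappa$\\
unbounded dual Until & $1$ & $1$ & $1$
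\end{tabular}
\end{center}

\begin{remark}\label{rem:zeno}
Zeno words play no part in satisfiability, but they can be covered too. With at most one more clock per Until subformula, and none for dual Untils, the automaton is correct on all timed words (Appendix~\ref{app:split}). The counts $3\kappa+1$ and $2$ are still within the numbers of real values in the table.
\end{remark}

\section{Symbolic computation}
\label{sec:symbolic}

Since $\Aa_\varphi$ has only ordinary clocks, the classical regions apply unchanged. Consider a timed automaton whose constants are at most $M$. Two clock valuations lie in the same \emph{region} if the same clocks exceed $M$ in both and if, on the other clocks, they agree on the integer parts, on which fractional parts are zero, and on the order of the fractional parts. The vertices of the \emph{region graph} are the pairs of a location and a region. There is an edge from $(q,R)$ to $(q',R')$, labelled by a transition from $q$ to $q'$, if a possibly zero delay followed by that transition leads from a valuation in $R$ to one in $R'$. The initial vertex consists of the initial location and the region of the zero valuation.

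\begin{fact}[Alur and Dill~\cite{AD94}]\label{fact:regions}
An infinite sequence of transitions is taken by some run, possibly on a Zeno word, iff it labels a path from the initial vertex of the region graph.
\end{fact}

One more clock enforces the divergence of time. Satisfiability then amounts to a search for a reachable accepting cycle in the region graph, which can be done on the fly.

\begin{corollary}\label{cor:complexity}
Satisfiability of an MITL formula $\varphi$ can be decided in space polynomial in $|\varphi|+n$, with $n$ as in Theorem~\ref{thm:main}. Hence it is in EXPSPACE for binary constants and in PSPACE for unary constants. For MITL$_{0,\infty}$ it is in PSPACE even with binary constants.
\end{corollary}

\section{Conclusion}

Over timed words, fresh propositions allow the two bounds of an MITL interval to be checked one at a time. This yields a timed automaton with few clocks, and the known upper bounds for satisfiability, from one identity and a two-location monitor. The construction relies heavily on guessed labels. We have not studied how it performs with zone-based algorithms, which would be a natural next step.

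\begin{thebibliography}{99}\small
\bibitem{AGGS24} S.~Akshay, P.~Gastin, R.~Govind and B.~Srivathsan. MITL model checking via generalized timed automata and a new liveness algorithm. In \emph{CONCUR}, 2024. arXiv:2407.08452.
\bibitem{AD94} R.~Alur and D.~L. Dill. A theory of timed automata. \emph{Theoretical Computer Science}, 126(2):183--235, 1994.
\bibitem{AFH96} R.~Alur, T.~Feder and T.~A. Henzinger. The benefits of relaxing punctuality. \emph{Journal of the ACM}, 43(1):116--146, 1996.
\bibitem{BSV26} P.~Bouyer, B.~Srivathsan and V.~Vishwanath. A simple obligation to Metric Interval Temporal Logic. arXiv:2607.13598, 2026.
\bibitem{BEG14} T.~Brihaye, M.~Esti\'evenart and G.~Geeraerts. On MITL and alternating timed automata over infinite words. In \emph{FORMATS}, 2014. arXiv:1406.4395.
\bibitem{BGHM17} T.~Brihaye, G.~Geeraerts, H.-M. Ho and B.~Monmege. MightyL: A compositional translation from MITL to timed automata. In \emph{CAV}, LNCS 10426, pages 421--440, 2017.
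\bibitem{FMNP19} T.~Ferr\`ere, O.~Maler, D.~Ni\v{c}kovi\'c and A.~Pnueli. From real-time logic to timed automata. \emph{Journal of the ACM}, 66(3), 2019.
\bibitem{HRS98} T.~A. Henzinger, J.-F. Raskin and P.-Y. Schobbens. The regular real-time languages. In \emph{ICALP}, 1998.
\bibitem{Ho19} H.-M. Ho. Revisiting timed logics with automata modalities. In \emph{HSCC}, 2019. arXiv:1812.10146.
\bibitem{HKMMP26} H.-M. Ho, S.~N. Krishna, K.~Madnani, R.~Majumdar and P.~Pandya. MightyPPL: Model checking MITL with past and Pnueli modalities. In \emph{TACAS}, LNCS 16505, pages 457--479, 2026. Extended version: arXiv:2510.01490.
\bibitem{KMMP23} S.~N. Krishna, K.~Madnani, R.~Majumdar and P.~Pandya. Satisfiability checking of multi-variable TPTL with unilateral intervals is PSPACE-complete. In \emph{CONCUR}, 2023. arXiv:2309.00386.
\bibitem{KMP16} S.~N. Krishna, K.~Madnani and P.~Pandya. Metric temporal logic with counting. In \emph{FoSSaCS}, 2016. arXiv:1512.09032.
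\bibitem{Sav70} W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{Journal of Computer and System Sciences}, 4(2):177--192, 1970.
\bibitem{TYB05} S.~Tripakis, S.~Yovine and A.~Bouajjani. Checking timed B\"uchi automata emptiness efficiently. \emph{Formal Methods in System Design}, 26(3):267--292, 2005.
\end{thebibliography}

\appendix

\section{Appendix for Section~\ref{sec:rules}}

\begin{proof}[Proof of Lemma~\ref{lem:names}]
If $w\models\varphi$, make each $p_\psi$ true exactly where $\psi$ holds. Conversely, take a labelling that obeys the rules. The operators $\wedge$, $\vee$, $\U_I$ and $\dU_I$ are monotone in both arguments. So, by induction on the subformula $\chi$, every $\overline\chi$-position is a $\chi$-position. Apply this to $\varphi$ at position $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:monitor}]
All witnesses below are witnesses for $\alpha\U_I\beta$.

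\emph{Suppose that the word obeys the rule.} If the monitor reaches $k$ holding $i$, there was no success or failure between $i$ and $k$. So $\alpha$ is true between them, and $i$ has no witness before $k$. A success at $k$ therefore means that $k$ is a witness for $i$, and a failure means that $i$ has no witness. Only $\pi$-positions are held, so the run never blocks. This settles negative rules.

For a positive rule, we are done if the monitor is idle after infinitely many checks. Suppose it is not. No position is held forever, since it would be released at its witness. So the held position is replaced infinitely often. Hence $I$ is unbounded and there are infinitely many $\pi$-positions. Each has a later witness, so $\beta$ is true infinitely often and the run is accepting.

\emph{Suppose that the run is accepting.} Let $i$ be a $\pi$-position. Let $m$ be the first position after $i$ with a release, or $\infty$ if there is none. Between $i$ and $m$ the monitor is busy and has no success or failure, so $\alpha$ is true there. Consider the check at a position $k$ with $i<k\le m$. A monitor that keeps old positions has $x\ge\tau_k-\tau_i$, and one that replaces them has $x\le\tau_k-\tau_i$. Recall that $I$ is downward closed if bounded and upward closed otherwise. The table in Definition~\ref{def:monitor} thus gives
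\begin{align*}
x\in I\ &\text{ implies }\ \tau_k-\tau_i\in I &&\text{for a positive rule},\\
\tau_k-\tau_i\in I\ &\text{ implies }\ x\in I &&\text{for a negative rule}.
\end{align*}

Let the rule be negative. If $m$ is finite, $\alpha$ is false at $m$. So any witness $k$ for $i$ has $k\le m$. It would cause a success and block the run. Hence $i$ has no witness.

Let the rule be positive. If $m$ is finite, there is a success at $m$, so $m$ is a witness for $i$. If $m=\infty$, acceptance forces $I$ to be unbounded and $\beta$ to be true infinitely often. As the word is non-Zeno, every sufficiently late $\beta$-position is a witness for $i$.
\end{proof}

\section{Appendix for Section~\ref{sec:split}}
\label{app:split}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
(1) Colour the bursts $1,2,\dots,\kappa,1,2,\dots$ in order. Make $b_r$ true exactly on the bursts of colour $r$, and $e_r$ exactly at the last member of each finite burst of colour $r$. Then (Cover) and (Near) hold by the definition of bursts. From an $e_r$-position to a later $b_r$-position one crosses at least $\kappa$ cuts. If $u\in I$, each cut takes more than $d$ time units, so the total delay exceeds $\kappa d\ge u$. If $u\notin I$, each takes at least $d$, so the total is at least $u$. In both cases it is outside $\Id$, which is (Far).

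(2) Let $A_r\wedge B_r$ hold at $i$, and let $j$ be the least witness for $B_r$. Then $\beta$ is true at $j$ by (Cover), $\alpha$ is true between $i$ and $j$, and $\tau_j-\tau_i\in\Iu$. It remains to show that $\tau_j-\tau_i\in\Id$. If $j$ is the first $b_r$-position after $i$, this follows from $A_r$. Otherwise let $k$ be the last $b_r$-position between $i$ and $j$. By the minimality of $j$ we have $\tau_k-\tau_i\notin\Iu$, so $\tau_k-\tau_i\le l$. Since $j$ witnesses $B_r$, the proposition $e_r$ is false at $k$. As $j$ is the next $b_r$-position after $k$, (Near) gives $\tau_j-\tau_k\in D$. Therefore
\[
\tau_j-\tau_i\ \le\ l+(\tau_j-\tau_k)\ \in\ \Id ,
\]
and $\Id$ is downward closed.

(3) Let $j$ be a witness for $\alpha\U_I\beta$ at $i$. By (Cover), some $b_r$ is true at $j$. Then $A_r$ holds at $i$ and at every position between $i$ and $j$. By (Far), $e_r$ is false at these positions. So $j$ also witnesses $B_r$ at $i$.
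\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
Suppose that the replacement holds. In the positive case it gives (Cover) and (Near), and makes the right side of \eqref{eq:split} true at every $\pi$-position. So the rule is obeyed, by Lemma~\ref{lem:split}(2). In the negative case it gives (Cover) and (Far), and makes the right side false at every $\pi$-position. So the rule is obeyed, by Lemma~\ref{lem:split}(3).

Conversely, suppose that the rule is obeyed. Choose $b_r,e_r$ by Lemma~\ref{lem:split}(1), so that \eqref{eq:split} holds everywhere. Make each $f_r$ and $g_r$ true exactly where the right-hand side of its rule holds. This choice, together with (Near) and (Far), gives the new rules. The condition on $\pi$ follows from the original rule and \eqref{eq:split}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the rules of $\varphi$ and replace each two-sided one, using separate fresh propositions for each. This leaves some conditions, and $n_\psi$ one-sided rules for each $\psi$. At each position, $\Aa_\varphi$ guesses the values of all propositions, checks the conditions, and performs one transition of each of the $n$ monitors. At the first position it also checks $\overline\varphi$. Its locations are the tuples of monitor locations, together with an initial copy of the all-idle tuple. It has one acceptance set for each monitor.

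By Lemma~\ref{lem:monitor}, a non-Zeno word $w$ is accepted iff it has a labelling that meets all these conditions and rules and makes $\overline\varphi$ true at position $1$. By Lemmas~\ref{lem:replace} and~\ref{lem:names}, this is equivalent to $w\models\varphi$. Each nonzero constant is a finite $l$, $u$ or $u-l$ for an interval of $\varphi$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:zeno}]
Divergence of time was used only in the last sentence of the proof of Lemma~\ref{lem:monitor}, for a positive rule with an unbounded interval $J$. That sentence needs only the following property: for every $i$ there is $k>i$ with $\tau_k-\tau_i\in J$. Add a clock $z$ that is reset at exactly the positions where $z\in J$. As $J$ is upward closed, the property holds iff $z$ is reset infinitely often.

Give the monitor a second acceptance set, consisting of the transitions where it is idle after the check or $z$ is reset. An accepting run with $m=\infty$ now guarantees the property. Conversely, let the word obey the rule. If the monitor is idle after infinitely many checks, the new set is used infinitely often. Otherwise, as in the proof of Lemma~\ref{lem:monitor}, there are infinitely many $\pi$-positions. Each has a witness, so the property holds and the new set is again used infinitely often.

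Positive rules come only from Until subformulas. The unbounded rules that come from one subformula all have the same interval, so they can share $z$.
\end{proof}

\section{Appendix for Section~\ref{sec:symbolic}}

\begin{proof}[Proof of Corollary~\ref{cor:complexity}]
As in~\cite{TYB05}, add to $\Aa_\varphi$ a clock that is reset at exactly the positions where its value is at least $1$, and make these resets a further acceptance set. They occur infinitely often iff the word is non-Zeno. By Theorem~\ref{thm:main} and Fact~\ref{fact:regions}, $\varphi$ is satisfiable iff the region graph of this automaton has a reachable nonempty cycle, not necessarily simple, that meets every acceptance set.

Let $N=|\varphi|+n$. The conditions and rules can be written down in time polynomial in $N$. A vertex consists of $n+1$ bits for the location, at most $n+1$ integer parts of $O(|\varphi|)$ bits each, and the order and zero pattern of the fractional parts. So it has size polynomial in $N$. To follow an edge, pass to the next region in time any number of times, guess a letter and the values of the propositions, check the conditions, and apply the monitors. A nondeterministic algorithm can thus guess the path and the cycle edge by edge. It stores the current vertex, the first vertex of the cycle, and one bit per acceptance set. By Savitch's theorem~\cite{Sav70}, nondeterministic space $S$ is contained in deterministic space $O(S^2)$, so space polynomial in $N$ suffices.

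Finally, $n\le3K|\varphi|$, where $K$ is the largest $\kappa(I)$ over the bounded intervals of $\varphi$, or $1$ if there are none. Since $u-l\ge1$, we have $\kappa(I)\le u$. So $K\le2^{|\varphi|}$ for binary constants, and $K\le|\varphi|$ for unary constants. In MITL$_{0,\infty}$ every bounded interval has $l=0$, so $K=1$.
\end{proof}

\end{document}
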